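\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\otil}{\widetilde{\mathcal{O}}}
\newcommand{\hphi}{\hat{\phi}}
\newcommand{\hM}{\widehat{M}}
\newcommand{\hv}{\hat{v}}
\newcommand{\ftrl}{\textbf{\textup{ftrl}}}
\newcommand{\bonus}{\textbf{\textup{bonus}}}
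\newcommand{\bias}{\textbf{\textup{bias}}}

\title{A Short Proof of Rate-Optimal Regret in Adversarial Linear MDPs\\ with Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Wei and Zimmert proved that regret $\otil(\sqrt{d^7H^7K})$ is achievable over $K$ episodes of a $d$-dimensional linear Markov decision process with horizon $H$, adversarial losses, bandit feedback and unknown transitions. We give a short proof of this theorem, under the same assumptions and with the better bound $\order(d^2H^3\sqrt{K}\log K)$. As in their work, the learner runs exponential weights over a net of policies and is computationally inefficient. The simplification comes from estimating the expected feature of each policy by minimizing a sum of two norms, whose minimum value is itself a bound on the estimation error. This removes the discretized state space, the estimated occupancy measures and the covering of function classes. The only concentration inequality we use is the standard confidence bound for ridge regression.
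\end{abstract}

\section{Introduction}
We consider episodic reinforcement learning in a linear Markov decision process (MDP) whose losses are chosen by an adversary. The learner sees losses only along its own trajectories, does not know the transitions, and has no simulator. After a sequence of sublinear regret bounds \citep{luo2021,dai2023,sherman2023,kong2023}, \citet{liu2024} reached the optimal dependence on the number of episodes $K$. Their main theorem (Theorem~7 in the arXiv version) gives an inefficient algorithm with regret $\otil(\sqrt{d^7H^7K})$, where $d$ is the feature dimension and $H$ is the horizon. In this paper, we reprove that guarantee with a simpler algorithm and a much shorter analysis, and obtain $\order(d^2H^3\sqrt K\log K)$ (Theorem~\ref{thm:main}). Their separate $K^{3/4}$ bound for an efficient algorithm is not treated here.

We keep their view of the problem as a linear bandit whose arms are policies and whose arm features must be learned on the fly. We change the two components below.

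\paragraph{A feature estimator that bounds its own error.}
\citet{liu2024} discretize the state space, which makes the MDP misspecified. They then search for an occupancy measure that satisfies a regression constraint for every member of two infinite function classes, and propagate its error through the layers in two different ways. We use instead that the expected feature of a policy solves a linear equation in $\R^{dH}$, and we minimize an upper confidence bound on the residual of this equation (Section~\ref{sec:estimate}). The analysis consists of one identity and one comparison with the true solution (Lemma~\ref{lem:certificate}).

\paragraph{Exponential weights without forced exploration.}
We regularize the covariance matrix and clip the loss estimates, so John's exploration is not needed (Section~\ref{sec:algorithm}). The bonus that corrects for inexact features also absorbs the bias of these two changes (Lemma~\ref{lem:bias}).

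\subsection{Related Work}
\paragraph{Other proofs of $\sqrt K$ regret.}
We know of three later proofs, all for polynomial-time algorithms. \citet{liu2026} obtain $\otil(d^5H^{9/2}\sqrt K)$ from the total loss of each episode alone. They run continuous exponential weights on an outer approximation of the set of policy features. The approximation is maintained by a Frank--Wolfe separation procedure, which is built on three clipped least-squares recursions. \citet{kulkarni2026} obtain $\otil(d^3H^4\sqrt K)$ by policy optimization, using artificial feedback delays and matrix geometric resampling with rejection on several regions of the feature space. \citet{levy2026} obtain $\otil((d^{3/2}H^{11/4}+d^{7/4}H^{9/4})\sqrt K)$ by combining these regions with blockwise self-normalized estimates, whose bias must be controlled while the policy drifts. The last two bounds hold with high probability. Of the three, only that of \citet{levy2026} implies the bound of \citet{liu2024} for all $d$ and $H$, and it is also smaller than ours. Our contribution is the simplicity of the argument, which needs none of these devices.

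\paragraph{Sources of our techniques.}
The reduction to a linear bandit over policies is from \citet{kong2023} and \citet{liu2024}; \citet{cohen2021} gave a related reduction for tabular MDPs. From \citet{liu2024} we also take the net of greedy policies, the two-term form of the bonus, and the Cauchy--Schwarz step in the bias bound. We prove each of these in the form we need. Feature estimates with explicit error certificates also appear in \citet{liu2026}, where the certificate has its own recursion. Regularized loss estimators with a compensating bonus are used by \citet{luo2021} and \citet{zhang2026}, and clipped ones by \citet{zhao2025}.

The linear dynamics of expected features are well known in policy evaluation \citep{parr2008,wagenmaker2022,amortila2026}. Minimizing a residual norm plus a norm penalty is robust least squares \citep{elghaoui1997}, and \citet{pires2012} analyzed such estimators for the coefficients of a value function. What we add is to apply this principle to the expected feature, with the elliptical norm as penalty, and to use the minimum value as the bonus.

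\section{Preliminaries}
We write $\|x\|$ for the Euclidean norm and $\|x\|_A=\sqrt{x^\top Ax}$. Sums over states stand for integrals when the state space is continuous.

\paragraph{No-regret learning in MDPs.}
The state space $\calS$ may be infinite and is a disjoint union of layers $\calS_1=\{s_1\},\calS_2,\ldots,\calS_H$. The action set $\calA$ is finite. For $s\in\calS_h$ with $h<H$, the unknown distribution $P(\cdot\mid s,a)$ is supported on $\calS_{h+1}$. On the last layer we set $P(\cdot\mid s,a)=0$. Loss functions $\ell_1,\ldots,\ell_K:\calS\times\calA\to[0,1]$, with $K\ge2$, are fixed in advance and hidden. In episode $k$ the learner picks a policy $\pi_k:\calS\to\Delta(\calA)$ and follows it from $s_1$. It observes the pairs $(s_{k,h},a_{k,h})_{h=1}^H$ that it visits, together with their losses.

Let $V^\pi(s;\ell)$ be the expected total loss of $\pi$ from $s$ to the end of the episode, and let $Q^\pi(s,a;\ell)=\ell(s,a)+\sum_{s'}P(s'\mid s,a)V^\pi(s';\ell)$. We write $\E^\pi$ for the expectation over a trajectory of $\pi$.

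\begin{definition}[Regret]
$\calR_K=\E\big[\sum_{k=1}^KV^{\pi_k}(s_1;\ell_k)\big]-\min_\pi\sum_{k=1}^KV^\pi(s_1;\ell_k)$.
\end{definition}

\subsection{Linear MDP}
We use the model of \citet{jin2020}, with exactly the assumptions of \citet{liu2024}.

\begin{definition}[Linear MDP]\label{def:linear}
There are known vectors $\phi(s,a)\in\R^d$ and unknown vectors $\psi(s'),\theta_{k,h}\in\R^d$ such that, for $s\in\calS_h$ and $s'\in\calS_{h+1}$,
\[
P(s'\mid s,a)=\langle\phi(s,a),\psi(s')\rangle,\qquad \ell_k(s,a)=\langle\phi(s,a),\theta_{k,h}\rangle .
\]
They satisfy $\|\phi(s,a)\|\le1$, $\|\theta_{k,h}\|\le\sqrt d$ and $\|\sum_{s\in\calS_h}|\psi(s)|\|\le\sqrt d$, with $|\cdot|$ taken coordinatewise.
\end{definition}

\paragraph{Stacking the layers.}
Let $D=dH$ and $\iota=\log(3K)$, and split $\R^D$ into $H$ blocks of size $d$. From now on, for $s\in\calS_h$, we regard $\phi(s,a)$ as a vector of $\R^D$ supported on block $h$, and $\psi(s)$ as one supported on block $h-1$, with $\psi(s_1)=0$. Let $\theta_k=(\theta_{k,1},\ldots,\theta_{k,H})$. Then $P(s'\mid s,a)=\langle\phi(s,a),\psi(s')\rangle$ and $\ell_k(s,a)=\langle\phi(s,a),\theta_k\rangle$ for \emph{all} $s,a,s'$. Moreover, for every bounded function $f$,
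\begin{equation}\label{eq:norms}
\|\theta_k\|\le\sqrt D,\qquad \Big\|\sum_s\psi(s)f(s)\Big\|\le\sqrt D\,\sup_{s\ne s_1}|f(s)| .
\end{equation}
Let $\ell=\langle\phi,\theta\rangle$ be one of the $\ell_k$ or their average. Since $0\le V^\pi(s;\ell)\le H-1$ for $s\ne s_1$, every policy $\pi$ satisfies
\begin{equation}\label{eq:Q}
Q^\pi(s,a;\ell)=\langle\phi(s,a),w\rangle,\quad\text{where}\quad w=\theta+\sum_{s'}\psi(s')V^\pi(s';\ell)\quad\text{and}\quad\|w\|\le H\sqrt D .
\end{equation}

\section{Rate-Optimal Algorithm}\label{sec:main}

\subsection{Solution Ideas}
For a deterministic policy $\pi$, abbreviate $\phi(s,\pi)=\phi(s,\pi(s))$ and define
\[
\phi^\pi=\E^\pi\Big[\sum_{h=1}^H\phi(s_h,a_h)\Big],\qquad M^\pi=\sum_s\phi(s,\pi)\psi(s)^\top .
\]
Then $\|\phi^\pi\|\le\sqrt H$ and $V^\pi(s_1;\ell_k)=\langle\phi^\pi,\theta_k\rangle$, so the learner faces a linear bandit with unknown arm features $\phi^\pi$. The vector $M^\pi\phi(s,a)=\sum_{s'}P(s'\mid s,a)\phi(s',\pi)$ is the expected feature one step after $(s,a)$. Summing along a trajectory of $\pi$ gives the \emph{flow equation}
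\begin{equation}\label{eq:flow}
\phi(s_1,\pi)+M^\pi\phi^\pi-\phi^\pi=0 .
\end{equation}

The matrix $M^\pi$ can be estimated by regression from the trajectories of any policies. If we solve the estimated flow equation exactly, however, errors multiply across layers, and the solution can be very large while data are scarce. \citet{kong2023} prevent this with an initial exploration phase. \citet{liu2024} prevent it by requiring the estimate to come from probability distributions over states.

We solve the estimated equation only approximately. For \emph{any} vector $x$, the error of $\langle x,\theta_k\rangle$ as a prediction of $V^\pi(s_1;\ell_k)$ is at most $H\sqrt D$ times the norm of the residual of $x$ in the true equation~\eqref{eq:flow}. We therefore choose the $x$ with the smallest upper confidence bound on that norm. The learner knows this minimum, and it controls the error. It is also small for frequently played policies, because $\phi^\pi$ is one of the candidates.

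\subsection{The Discretization Procedure}
Only the policies are discretized. Let $\Theta$ be a $\frac1K$-net of the unit ball of $\R^D$, contained in that ball. By the usual volume bound we may take $|\Theta|\le(1+2K)^D\le e^{D\iota}$. Breaking ties by a fixed order on $\calA$, define the indexed family
\begin{equation}\label{eq:Pi}
\Pi=(\pi_u)_{u\in\Theta},\qquad \pi_u(s)=\argmin_{a\in\calA}\,\langle\phi(s,a),u\rangle .
\end{equation}
Competing with $\Pi$ is enough, by the following lemma, proved in Appendix~\ref{app:net}.

\begin{lemma}\label{lem:net}
Some non-random $\pi^\circ\in\Pi$ satisfies $\sum_kV^{\pi^\circ}(s_1;\ell_k)\le\min_\pi\sum_kV^\pi(s_1;\ell_k)+2H^2\sqrt D$, where the minimum is over all policies.
\end{lemma}

\subsection{Estimating \texorpdfstring{$\phi^\pi$}{the Expected Features}}\label{sec:estimate}
Write $\phi_{k,h}=\phi(s_{k,h},a_{k,h})$. The ridge estimate of $M^\pi$ before episode $k$ is
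\begin{equation}\label{eq:ridge}
\hM_k^\pi=\sum_{i<k}\sum_{h<H}\phi(s_{i,h+1},\pi)\,\phi_{i,h}^\top\Lambda_k^{-1},\qquad\text{where}\quad\Lambda_k=I+\sum_{i<k}\sum_{h\le H}\phi_{i,h}\phi_{i,h}^\top .
\end{equation}
With $\beta=8\sqrt{D\iota}$, define the convex function
\begin{equation}\label{eq:F}
F_k^\pi(x)=\big\|\phi(s_1,\pi)+\hM_k^\pi x-x\big\|+\beta\|x\|_{\Lambda_k^{-1}} .
\end{equation}
The feature estimate and its error certificate are
\begin{equation}\label{eq:estimate}
\hphi_k^\pi=\argmin_{\|x\|\le\sqrt H}F_k^\pi(x),\qquad \epsilon_k^\pi=\sqrt D\,F_k^\pi(\hphi_k^\pi),
\end{equation}
where we take the minimizer of least norm. The next three lemmas show that the regression is accurate, that the certificates are valid, and that they are small for the policies played. Their proofs are in Appendix~\ref{app:features}.

\begin{lemma}\label{lem:regression}
Let $\calE_k$ be the event that $\|(\hM_k^\pi-M^\pi)x\|\le\beta\|x\|_{\Lambda_k^{-1}}$ for all $\pi\in\Pi$ and $x\in\R^D$. Then $\Pr(\calE_k)\ge1-\frac1K$ for each $k\le K$.
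\end{lemma}

\begin{lemma}\label{lem:certificate}
For every $\pi\in\Pi$ we have $\epsilon_k^\pi\le\sqrt D$. On $\calE_k$ we also have
\[
\tfrac1H\big|V^\pi(s_1;\ell_k)-\langle\hphi_k^\pi,\theta_k\rangle\big|\;\le\;\epsilon_k^\pi\;\le\;2\beta\sqrt D\,\|\phi^\pi\|_{\Lambda_k^{-1}} .
\]
\end{lemma}

\begin{lemma}\label{lem:sum}
Any learner that plays policies from $\Pi$ has $\E\big[\sum_{k=1}^K(\epsilon_k^{\pi_k})^2\big]\le513D^3\iota^2$.
\end{lemma}

\subsection{Algorithm: Exponential Weights}\label{sec:algorithm}
Algorithm~\ref{alg:main} treats $\hphi_k^\pi$ as the feature of arm $\pi$ in episode $k$. It subtracts a bonus $b_k^\pi$ from each loss estimate, to cancel the part of the bias that depends on the comparator. It evaluates $\phi$ only at visited states and uses only the total loss of each episode.

\begin{algorithm}[ht]
\caption{Exponential weights with certified features}\label{alg:main}
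\begin{algorithmic}[1]
\STATE Set $\eta=8D\iota/\sqrt K$ and $\gamma=4H\eta^2$. Let $\clip$ be the projection onto $[-\frac1{2\eta},\frac1{2\eta}]$.
\FOR{$k=1,\ldots,K$}
\STATE For every $\pi\in\Pi$, compute $\hphi_k^\pi$ and $\epsilon_k^\pi$ by Eqs.~\eqref{eq:ridge}--\eqref{eq:estimate}.
\STATE Draw $\pi_k$ from the distribution $q_k(\pi)\propto\exp\big(-\eta\sum_{i<k}(\hv_i^\pi-b_i^\pi)\big)$ on $\Pi$.
\STATE Run $\pi_k$, and record its trajectory and $L_k=\frac1H\sum_{h=1}^H\ell_k(s_{k,h},a_{k,h})$.
\STATE With $\Sigma_k=\gamma I+\sum_\pi q_k(\pi)\hphi_k^\pi(\hphi_k^\pi)^\top$, set for every $\pi\in\Pi$
\[
z_k^\pi=(\hphi_k^\pi)^\top\Sigma_k^{-1}\hphi_k^{\pi_k}L_k,\qquad \hv_k^\pi=\clip(z_k^\pi),\qquad b_k^\pi=\epsilon_k^\pi+\eta\|\hphi_k^\pi\|_{\Sigma_k^{-1}}^2 .
\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

The resulting guarantee is proved in Appendix~\ref{app:regret}.

\begin{theorem}\label{thm:main}
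In every linear MDP as in Definition~\ref{def:linear}, Algorithm~\ref{alg:main} satisfies
\[
\calR_K\le260\,d^2H^3\sqrt K\log(3K).
\]
In particular, $\calR_K\le\otil(\sqrt{d^7H^7K})$.
\end{theorem}

\section{Conclusion}
Ridge regression and exponential weights suffice for $\sqrt K$ regret in adversarial linear MDPs, once they are joined by the convex program~\eqref{eq:estimate}. This program has only $dH$ variables, and the algorithm is inefficient because it enumerates $\Pi$. It would be interesting to know whether a polynomial-time algorithm admits an equally short analysis.

\begin{thebibliography}{99}
\small
\bibitem[Abbasi-Yadkori et~al.(2011)]{abbasi2011}
Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. In \emph{NeurIPS}, 2011.

\bibitem[Amortila et~al.(2026)]{amortila2026}
P.~Amortila, A.~Huang, A.~Krishnamurthy, and N.~Jiang. A unifying view of coverage in linear off-policy evaluation. arXiv:2601.19030, 2026.

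\bibitem[\'Avila Pires and Szepesv\'ari(2012)]{pires2012}
B.~\'Avila Pires and C.~Szepesv\'ari. Statistical linear estimation with penalized estimators: an application to reinforcement learning. In \emph{ICML}, 2012. arXiv:1206.6444.

\bibitem[Cohen et~al.(2021)]{cohen2021}
A.~Cohen, H.~Kaplan, T.~Koren, and Y.~Mansour. Online Markov decision processes with aggregate bandit feedback. In \emph{COLT}, 2021. arXiv:2102.00490.

\bibitem[Dai et~al.(2023)]{dai2023}
Y.~Dai, H.~Luo, C.-Y. Wei, and J.~Zimmert. Refined regret for adversarial MDPs with linear function approximation. In \emph{ICML}, 2023.

\bibitem[El~Ghaoui and Lebret(1997)]{elghaoui1997}
L.~El~Ghaoui and H.~Lebret. Robust solutions to least-squares problems with uncertain data. \emph{SIAM Journal on Matrix Analysis and Applications}, 18(4), 1997.

\bibitem[Jin et~al.(2020)]{jin2020}
C.~Jin, Z.~Yang, Z.~Wang, and M.~I. Jordan. Provably efficient reinforcement learning with linear function approximation. In \emph{COLT}, 2020.

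\bibitem[Kong et~al.(2023)]{kong2023}
F.~Kong, X.~Zhang, B.~Wang, and S.~Li. Improved regret bounds for linear adversarial MDPs via linear optimization. arXiv:2302.06834, 2023.

\bibitem[Kulkarni et~al.(2026)]{kulkarni2026}
A.~Kulkarni, K.~Nguyen, W.~Chang, and Y.~Dai. Introducing feedback delays to non-delayed adversarial MDPs: optimal $\sqrt S$ and $\sqrt K$ dependencies in tabular and linear AMDPs. arXiv:2611.17214, 2026.

\bibitem[Levy et~al.(2026)]{levy2026}
O.~Levy, A.~Rosenberg, A.~Cohen, and Y.~Mansour. Improved regret in adversarial MDPs via model-free self-normalized policy optimization. arXiv:2611.36067, 2026.

\bibitem[Liu et~al.(2024)]{liu2024}
H.~Liu, C.-Y. Wei, and J.~Zimmert. Towards optimal regret in adversarial linear MDPs with bandit feedback. In \emph{ICLR}, 2024. arXiv:2310.11550.

\bibitem[Liu et~al.(2026)]{liu2026}
H.~Liu, C.-Y. Wei, and H.~Zhou. A computationally efficient and rate-optimal algorithm for adversarial linear MDPs with (aggregate) bandit feedback. arXiv:2610.30801, 2026.

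\bibitem[Luo et~al.(2021)]{luo2021}
H.~Luo, C.-Y. Wei, and C.-W. Lee. Policy optimization in adversarial MDPs: improved exploration via dilated bonuses. In \emph{NeurIPS}, 2021.

\bibitem[Parr et~al.(2008)]{parr2008}
R.~Parr, L.~Li, G.~Taylor, C.~Painter-Wakefield, and M.~L. Littman. An analysis of linear models, linear value-function approximation, and feature selection for reinforcement learning. In \emph{ICML}, 2008.

\bibitem[Sherman et~al.(2023)]{sherman2023}
U.~Sherman, T.~Koren, and Y.~Mansour. Improved regret for efficient online reinforcement learning with linear function approximation. In \emph{ICML}, 2023.

\bibitem[Wagenmaker and Jamieson(2022)]{wagenmaker2022}
A.~Wagenmaker and K.~Jamieson. Instance-dependent near-optimal policy identification in linear MDPs via online experiment design. In \emph{NeurIPS}, 2022.

\bibitem[Zhang et~al.(2026)]{zhang2026}
Y.-J. Zhang, H.~Qiu, J.~Scarlett, and K.~Jamieson. Near-optimal regret in adversarial kernel bandits. arXiv:2605.26585, 2026.

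\bibitem[Zhao et~al.(2025)]{zhao2025}
C.~Zhao, S.~Ito, and S.~Li. Heavy-tailed linear bandits: adversarial robustness, best-of-both-worlds, and beyond. arXiv:2508.13679, 2025.
\end{thebibliography}

\appendix

\section{Omitted Details in Section~\ref{sec:main}}

\subsection{Policy Space Discretization}\label{app:net}
\begin{proof}[Proof of Lemma~\ref{lem:net}]
Take all values under $\bar\ell=\frac1K\sum_k\ell_k$. Backward induction gives an optimal policy, whose value functions satisfy $V^\star(s)=\min_aQ^\star(s,a)$. By Eq.~\eqref{eq:Q}, $Q^\star=\langle\phi,w\rangle$ with $\|w\|\le H\sqrt D$. Choose $u\in\Theta$ with $\|w-H\sqrt D\,u\|\le H\sqrt D/K$, and let $\pi^\circ=\pi_u$. This policy is greedy for a function within $H\sqrt D/K$ of $Q^\star$, so $Q^\star(s,\pi^\circ(s))-V^\star(s)\le2H\sqrt D/K$ for all $s$. Telescoping along a trajectory gives
\[
V^{\pi^\circ}(s_1;\bar\ell)-V^\star(s_1)=\E^{\pi^\circ}\Big[\sum_{h=1}^H\big(Q^\star(s_h,a_h)-V^\star(s_h)\big)\Big]\le\frac{2H^2\sqrt D}K .
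\]
Values are linear in the loss, so multiplying by $K$ proves the claim.
\end{proof}

\subsection{Feature Estimation}\label{app:features}
For $k\le K+1$, the AM-GM inequality applied to the eigenvalues of $\Lambda_k$ gives
\begin{equation}\label{eq:det}
\log\det\Lambda_k\le D\log\big(\Tr(\Lambda_k)/D\big)\le D\log(1+KH/D)\le D\iota .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:regression}]
Fix $\pi\in\Pi$ and $u\in\Theta$. List the steps $(i,h)$ in time order. Give step $(i,h)$ the covariate $\phi_{i,h}$ and the response $\langle u,\phi(s_{i,h+1},\pi)\rangle\in[-1,1]$, or the response $0$ if $h=H$. Given the history up to and including $(s_{i,h},a_{i,h})$, the response has mean $\langle\phi_{i,h},\xi\rangle$, where
\[
\xi=(M^\pi)^\top u=\sum_s\psi(s)\langle\phi(s,\pi),u\rangle .
\]
By Eq.~\eqref{eq:norms}, $\|\xi\|\le\sqrt D$. The ridge estimate of $\xi$ before episode $k$ is $(\hM_k^\pi)^\top u$.

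Let $A^\pi=\Lambda_k^{1/2}(\hM_k^\pi-M^\pi)^\top$. Apply Lemma~\ref{lem:ridge} with $\delta=e^{-3D\iota}$, use Eq.~\eqref{eq:det}, and take a union bound over the at most $e^{2D\iota}$ pairs $(\pi,u)$. With probability at least $1-e^{-D\iota}\ge1-\frac1K$,
\[
\|A^\pi u\|\le\sqrt{7D\iota}+\sqrt D\le\beta/2\qquad\text{for all }\pi\in\Pi,\ u\in\Theta .
\]
Since $\Theta$ is a $\frac12$-net, this implies $\|A^\pi\|_{\rm op}\le\frac\beta2+\frac12\|A^\pi\|_{\rm op}$, that is, $\|A^\pi\|_{\rm op}\le\beta$. Hence $\|(\hM_k^\pi-M^\pi)x\|=\|(A^\pi)^\top\Lambda_k^{-1/2}x\|\le\beta\|x\|_{\Lambda_k^{-1}}$ for all $x$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:certificate}]
The first claim holds because $F_k^\pi(\hphi_k^\pi)\le F_k^\pi(0)\le1$.

Let $w$ be the vector in Eq.~\eqref{eq:Q} for $\pi$ and $\ell_k$. Then $V^\pi(s;\ell_k)=\langle\phi(s,\pi),w\rangle$, and substituting this into the definition of $w$ gives $\theta_k=w-(M^\pi)^\top w$. Therefore, for every $x\in\R^D$,
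\[
V^\pi(s_1;\ell_k)-\langle x,\theta_k\rangle=\big\langle\phi(s_1,\pi)+M^\pi x-x,\;w\big\rangle .
\]
On $\calE_k$, the triangle inequality gives $\|\phi(s_1,\pi)+M^\pi x-x\|\le F_k^\pi(x)$. Taking $x=\hphi_k^\pi$ and using $\|w\|\le H\sqrt D$ proves the left inequality. For the right one, $\phi^\pi$ is feasible in Eq.~\eqref{eq:estimate} and satisfies Eq.~\eqref{eq:flow}, so on $\calE_k$,
\[
F_k^\pi(\hphi_k^\pi)\le F_k^\pi(\phi^\pi)=\|(\hM_k^\pi-M^\pi)\phi^\pi\|+\beta\|\phi^\pi\|_{\Lambda_k^{-1}}\le2\beta\|\phi^\pi\|_{\Lambda_k^{-1}} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sum}]
This is the standard elliptical potential argument. The matrix $\Lambda_k\succeq I$ is block diagonal, and $\phi_{k,1},\ldots,\phi_{k,H}$ lie in distinct blocks. Using $t\le2\log(1+t)$ on $[0,1]$, and the matrix determinant lemma in each block,
\[
\Big\|\sum_h\phi_{k,h}\Big\|_{\Lambda_k^{-1}}^2=\sum_h\|\phi_{k,h}\|_{\Lambda_k^{-1}}^2\le2\sum_h\log\big(1+\|\phi_{k,h}\|_{\Lambda_k^{-1}}^2\big)=2\log\frac{\det\Lambda_{k+1}}{\det\Lambda_k} .
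\]
Given $\pi_k$ and the earlier episodes, $\sum_h\phi_{k,h}$ has mean $\phi^{\pi_k}$. Jensen's inequality and Eq.~\eqref{eq:det} thus give $\E\sum_k\|\phi^{\pi_k}\|_{\Lambda_k^{-1}}^2\le2D\iota$. By Lemmas~\ref{lem:regression} and~\ref{lem:certificate},
\[
\E\sum_k(\epsilon_k^{\pi_k})^2\le4\beta^2D\cdot2D\iota+D\sum_k\Pr(\calE_k\text{ fails})\le512D^3\iota^2+D\le513D^3\iota^2 .\qedhere
\]
\end{proof}

\subsection{Regret Analysis}\label{app:regret}
If $\eta\sqrt D>\frac14$, then $\sqrt K<32D^{3/2}\iota$, and Theorem~\ref{thm:main} follows from $\calR_K\le HK$. So assume $\eta\sqrt D\le\frac14$.

Let $\E_k$ be the expectation given the first $k-1$ episodes. These episodes determine $q_k$, $\hphi_k^\pi$, $\epsilon_k^\pi$, $\Sigma_k$, $b_k^\pi$ and the event $\calE_k$. Define
\[
v_k^\pi=\frac{V^\pi(s_1;\ell_k)}H,\qquad n_k^\pi=\|\hphi_k^\pi\|_{\Sigma_k^{-1}}^2,\qquad \rho_k=\Big(\sum_\pi q_k(\pi)(\epsilon_k^\pi)^2+4d\eta^2+2\,\mathbb{I}\{\calE_k\text{ fails}\}\Big)^{1/2}.
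\]
Since $L_k\in[0,1]$ and $\E_k[\hphi_k^{\pi_k}(\hphi_k^{\pi_k})^\top]\preceq\Sigma_k$, we have
\begin{equation}\label{eq:moments}
\E_k\big[(z_k^\pi)^2\big]\le n_k^\pi,\qquad \sum_\pi q_k(\pi)n_k^\pi\le\Tr(\Sigma_k^{-1}\Sigma_k)=D .
\end{equation}

\subsubsection{Bounding the Bias}
\begin{lemma}\label{lem:bias}
For every $k$ and $\pi\in\Pi$, $\ \big|\E_k[\hv_k^\pi]-v_k^\pi\big|\le b_k^\pi+\frac{\rho_k^2}{2\eta}$.
\end{lemma}
\begin{proof}
If $\calE_k$ fails, the left side is at most $\frac1{2\eta}+1\le\frac1\eta\le\frac{\rho_k^2}{2\eta}$. Suppose that $\calE_k$ holds. Let $\vartheta=\theta_k/H$, so that $\gamma\|\vartheta\|^2\le4d\eta^2$. By Lemma~\ref{lem:certificate}, each $\sigma\in\Pi$ has $v_k^\sigma=\langle\hphi_k^\sigma,\vartheta\rangle+r^\sigma$ with $|r^\sigma|\le\epsilon_k^\sigma$. Put $y=\Sigma_k^{-1}\hphi_k^\pi$. Since $\E_k[L_k\mid\pi_k=\sigma]=v_k^\sigma$,
\[
\E_k[z_k^\pi]=\sum_\sigma q_k(\sigma)\langle y,\hphi_k^\sigma\rangle v_k^\sigma=y^\top(\Sigma_k-\gamma I)\vartheta+\sum_\sigma q_k(\sigma)\langle y,\hphi_k^\sigma\rangle r^\sigma .
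\]
Here $y^\top\Sigma_k\vartheta=v_k^\pi-r^\pi$. We apply Cauchy--Schwarz to the remaining terms together:
\begin{align*}
\big|\E_k[z_k^\pi]-v_k^\pi\big|
&\le\epsilon_k^\pi+\Big(\underbrace{\gamma\|y\|^2+\sum_\sigma q_k(\sigma)\langle y,\hphi_k^\sigma\rangle^2}_{=\,y^\top\Sigma_ky\,=\,n_k^\pi}\Big)^{1/2}\Big(\underbrace{\gamma\|\vartheta\|^2+\sum_\sigma q_k(\sigma)(r^\sigma)^2}_{\le\,\rho_k^2}\Big)^{1/2}\\
&\le\epsilon_k^\pi+\frac\eta2n_k^\pi+\frac{\rho_k^2}{2\eta}. \tag{AM-GM}
\end{align*}
Finally, $|z-\clip(z)|=\max\{|z|-\frac1{2\eta},0\}\le\frac\eta2z^2$ for every real $z$, again by AM-GM. By Eq.~\eqref{eq:moments}, clipping therefore moves the mean by at most $\frac\eta2n_k^\pi$. The lemma follows, as $b_k^\pi=\epsilon_k^\pi+\eta n_k^\pi$.
\end{proof}

\subsubsection{Finishing Up}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $g_k^\pi=\hv_k^\pi-b_k^\pi$, and take $\pi^\circ$ from Lemma~\ref{lem:net}. Lemma~\ref{lem:bias} gives
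\[
v_k^\pi\le\E_k[g_k^\pi]+2b_k^\pi+\frac{\rho_k^2}{2\eta},\qquad v_k^{\pi^\circ}\ge\E_k[g_k^{\pi^\circ}]-\frac{\rho_k^2}{2\eta}.
\]
Subtracting, averaging over $\pi\sim q_k$ and summing over $k$, we obtain
\begin{equation}\label{eq:decomposition}
\frac{\calR_K}H\le2H\sqrt D+\E\Bigg[\underbrace{\sum_{k,\pi}q_k(\pi)\big(g_k^\pi-g_k^{\pi^\circ}\big)}_{\ftrl}+2\underbrace{\sum_{k,\pi}q_k(\pi)b_k^\pi}_{\bonus}+\underbrace{\sum_k\frac{\rho_k^2}\eta}_{\bias}\Bigg].
\end{equation}
Since $\epsilon_k^\pi\le\sqrt D$ and $n_k^\pi\le H/\gamma$, we have $0\le\eta b_k^\pi\le\frac14+\frac14$. Hence $|\eta g_k^\pi|\le1$ and $\eta(g_k^\pi)^2\le2\eta(z_k^\pi)^2+b_k^\pi$. We also have $\sum_\pi q_k(\pi)\epsilon_k^\pi\le\rho_k$ by Jensen's inequality, and $3\rho_k\le3\eta+\rho_k^2/\eta$ by AM-GM. The three terms therefore satisfy
\begin{align*}
\E[\ftrl]&\le\frac{D\iota}\eta+2\eta DK+\E[\bonus], \tag{Lemma~\ref{lem:ew} and Eq.~\eqref{eq:moments}}\\
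3\cdot\bonus&\le\sum_k(3\rho_k+3\eta D)\le\bias+6\eta DK, \tag{Eq.~\eqref{eq:moments}}\\
\E[\bias]&\le\frac{513D^3\iota^2+2}\eta+4\eta DK. \tag{Lemmas~\ref{lem:regression} and~\ref{lem:sum}}
\end{align*}
Inserting these into Eq.~\eqref{eq:decomposition}, with $\eta=8D\iota/\sqrt K$ and $H\le D$,
\[
\frac{\calR_K}H\le2H\sqrt D+\frac{1031D^3\iota^2}\eta+16\eta DK\le260D^2\iota\sqrt K .
\]
Since $D=dH$ and $\iota=\log(3K)$, this is the stated bound.
\end{proof}

\section{Auxiliary Lemmas}
The first lemma is Theorem~2 of \citet{abbasi2011} with $\lambda=R=1$. Its noise condition holds because a response in $[-1,1]$, once centered, is $1$-sub-Gaussian by Hoeffding's lemma.

\begin{lemma}[Confidence bound for ridge regression]\label{lem:ridge}
Let $(\calG_t)_{t\ge0}$ be a filtration. Let $x_t\in\R^D$ be $\calG_{t-1}$-measurable and $y_t\in[-1,1]$ be $\calG_t$-measurable, with $\E[y_t\mid\calG_{t-1}]=\langle x_t,\xi\rangle$ for a fixed $\xi\in\R^D$. Let $G_n=I+\sum_{t\le n}x_tx_t^\top$ and $\hat\xi_n=G_n^{-1}\sum_{t\le n}x_ty_t$. For any $\delta\in(0,1)$, with probability at least $1-\delta$, for all $n\ge0$,
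\[
\|\hat\xi_n-\xi\|_{G_n}\le\sqrt{\log\det G_n+2\log(1/\delta)}+\|\xi\| .
\]
\end{lemma}

The second is the textbook bound for exponential weights.

\begin{lemma}[Exponential weights]\label{lem:ew}
Let $\eta>0$ and $q_k(\pi)\propto\exp(-\eta\sum_{i<k}g_i^\pi)$ on a finite set $\Pi$, where $|\eta g_k^\pi|\le1$ for all $k$ and $\pi$. Then for every $\pi^\circ\in\Pi$,
\[
\sum_{k=1}^K\sum_\pi q_k(\pi)\big(g_k^\pi-g_k^{\pi^\circ}\big)\le\frac{\log|\Pi|}\eta+\eta\sum_{k=1}^K\sum_\pi q_k(\pi)(g_k^\pi)^2 .
\]
\end{lemma}
\begin{proof}
Let $W_k=\sum_\pi\exp(-\eta\sum_{i<k}g_i^\pi)$. From $e^{-t}\le1-t+t^2$ on $[-1,1]$ and $\log(1+t)\le t$, we get $\log(W_{k+1}/W_k)\le\sum_\pi q_k(\pi)\big(-\eta g_k^\pi+\eta^2(g_k^\pi)^2\big)$. Sum over $k$, and use $W_1=|\Pi|$ and $\log W_{K+1}\ge-\eta\sum_kg_k^{\pi^\circ}$.
\end{proof}

\end{document}
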